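# Counting the Convex Pieces of a Quadratic Constraint with Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a theorem of Mahajan and Munson, the feasible region of a quadratic inequality is either a union of at most two convex sets or not a finite union of convex sets. We determine how many convex sets are needed on a grid, that is, on an affine image of the $M$ integer points of a bounded convex set in $\mathbb R^r$. Suppose the bordered matrix of the inequality has $k$ negative eigenvalues, with $1\le k\le r$. Then $O(M^{(k-1)/(k+1)})$ convex subsets of the feasible region cover the feasible grid points, with a constant that depends only on $r$. For every nonredundant inequality, suitable grids attain this order. For one quadratic inequality in unbounded mixed-integer variables, we also give necessary and sufficient conditions for a finite convex reformulation. Both results allow arbitrary real coefficients.

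## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, $c\in\mathbb R^n$, and $d\in\mathbb R$. We study the constraint
$$f(x)=x^TAx+c^Tx+d\le0 \tag{1}$$
and its feasible region $F\subseteq\mathbb R^n$. The constraint is *redundant* if $F=\mathbb R^n$. In suitable affine coordinates,
$$f=\sum_{i\in I_+}y_i^2-\sum_{i\in I_-}y_i^2+\sum_{i\in I_0}b_iy_i+h,\qquad b_i\neq0. \tag{2}$$
If $I_-=\emptyset$, then $F$ is convex. For the remaining nonredundant constraints, Mahajan and Munson [2010] proved a dichotomy. The region $F$ is a union of two second-order cones when

(C1) $|I_-|=1$, (C2) $I_0=\emptyset$, and (C3) $h\ge0$.

When one of these conditions fails, $F$ is not a finite union of convex sets.

One integer summarizes the conditions. Write $\hat x=(x,1)$, so that $f(x)=\hat x^T\hat A\hat x$ for the *bordered matrix*
$$\hat A=\begin{pmatrix}A&c/2\\ c^T/2&d\end{pmatrix},$$
and let $k$ be its number of negative eigenvalues. Then $k=|I_-|+1$ if $I_0\ne\emptyset$ or $h<0$, and $k=|I_-|$ otherwise. For $I_-\neq\emptyset$, conditions (C1)–(C3) therefore say that $k=1$.

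The dichotomy treats all $k\ge2$ alike, and it does not address integer variables. In this paper we replace it by an exact growth rate. Substitute $x=x^0+Bz$, where $z$ ranges over the $M$ integer points of a bounded convex set in $\mathbb R^r$, and put $\kappa=\min\{k,r\}$. We show in Section 2 that, for every nonredundant constraint with $k\geq1$, the worst-case number of convex pieces is
$$\Theta\big(M^{(\kappa-1)/(\kappa+1)}\big),$$
with constants that depend only on $r$. The exponent is zero for $k=1$. For $k,r\ge2$ it is positive, and letting $M$ grow recovers the impossibility theorem of Mahajan and Munson. In Section 3 we remove the bounds and extend (C1)–(C3) to necessary and sufficient conditions for any mixture of integer and continuous variables.

The closest result on lattice points is due to Andrews [1963]: a full-dimensional lattice polytope of volume $M$ in $\mathbb R^r$ has $O(M^{(r-1)/(r+1)})$ vertices. Bárány and Larman [1998] showed that integer hulls of balls attain this order. Our exponent agrees with theirs when $k=r$. The new range is $1<k<r$, where the quadric may be saddle-shaped or degenerate and the dimension disappears from the exponent. We know of no earlier bound in this range that has this exponent and is independent of the coefficients.

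In optimization, mesh partitions of the nonconvex directions give approximate solutions [Vavasis, 1992; Del Pia, 2023]. With integer data they can be made exact, at a cost that grows with the coefficients (see Section 2.3). Hildebrand et al. [2016] use the two-cone decomposition to minimize quadratic forms approximately over integer points. Hildebrand and Göß [2024] decompose reverse convex integer programs, and Ari and Hildebrand [2026] treat integer quadratic programs through parallelepiped covers. Those papers concern running time, whereas we count convex sets.

Our proofs use several known ideas. We descend to hyperplanes in the manner of Lenstra [1983], and we use cells modeled on the caps of Bárány and Larman [1998]. The rule for merging pieces is suggested by the description of maximal quadratic-free sets through nonexpansive maps [Muñoz et al., 2025]. The lower bound uses a randomly placed lattice, as in Bárány and Matoušek [2005], and the midpoint argument of Mahajan and Munson, which Lubin et al. [2017] developed for mixed-integer formulations.

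## 2 Bounded Integer Variables

A *grid of rank $r$ and size $M$* is a set
$$G=\{x^0+Bz\mid z\in K\cap\mathbb Z^r\},$$
where $B$ is any real $n\times r$ matrix and $K\subset\mathbb R^r$ is a bounded convex set with $M\ge1$ integer points. Any convex constraints of the problem can be included in $K$. Let $N(f,G)$ be the least number of convex subsets of $F$ whose union contains $F\cap G$, and put
$$\gamma(k)=\frac{k-1}{k+1}.$$
In this section, the constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $r$.

**Theorem 2.1.** *Suppose $\hat A$ has at most $k$ negative eigenvalues, where $k\ge1$. Every grid $G$ of rank $r\ge1$ and size $M$ satisfies*
$$N(f,G)\lesssim M^{\gamma(\kappa)},\qquad\kappa=\min\{k,r\}.$$

We cover most feasible points by second-order cones. The points very close to the boundary are grouped into cells, each just small enough to lie in a bounded number of lattice hyperplanes. Induction handles each cell. We then merge pieces from different cells, which removes the dimension from the exponent.

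### 2.1 Construction

Call a set *admissible* if its convex hull lies in $F$. An affine substitution cannot increase the number of negative eigenvalues, so we may take $x=z$ and $n=r$. A constraint on $\mathbb R^r$ with $r+1$ negative eigenvalues is redundant. It therefore suffices to split the feasible integer points of $K$ into $O(M^{\gamma(k)})$ admissible sets.

We use induction on $r$, the case $r=0$ being trivial. We may assume that there are exactly $k$ negative eigenvalues and that $2\le k\le r$, since otherwise two sets suffice. Write $\gamma=\gamma(k)$. The induction hypothesis is used in the following form.

**(H)** If a bounded convex set contains $m$ integer points, then its feasible integer points in $O(1)$ given hyperplanes can be split into $O(m^\gamma)$ admissible sets.

Call a convex body $E=-E$ *thick* if $E\cap\mathbb Z^r$ spans $\mathbb R^r$, and *thin* otherwise. The next lemma is standard.

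**Lemma 2.1.** *Let $t\ge1$, and let $X$ be the set of integer points in a translate of $tE$.*

*(a) If $E$ is thin, then $X$ lies in at most $(4t+1)^r$ hyperplanes.*

*(b) If $E$ is thick, then $\frac r2E$ contains a fundamental domain of $\mathbb Z^r$. Consequently, $\operatorname{vol}E\gtrsim1$ and $|X|\le(t+r/2)^r\operatorname{vol}E$.*

*Proof.* (a) By the usual packing argument, $(4t+1)^r$ translates of $E/2$ cover $tE$. Integer points in the same translate differ by elements of $E\cap\mathbb Z^r$.

(b) Take independent $e_1,\dots,e_r\in E\cap\mathbb Z^r$. The integer translates of $\sum_i[-\frac12,\frac12]e_i\subseteq\frac r2E$ cover $\mathbb R^r$, so this set contains a measurable fundamental domain. The translates of that domain by $X$ are disjoint and lie in a translate of $(t+r/2)E$. □

**Normalization.** Replace $K$ by the convex hull of its integer points. By (H), we may assume that it is full-dimensional. By the theorem of John [1948], there are affine coordinates in which $\mathbb B\subseteq K\subseteq r\mathbb B$, where $\mathbb B$ is the unit ball. We use these coordinates, but "integer point," "thick," and $\operatorname{vol}$ keep their original meanings.

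If $\mathbb B/r$ is thin, then Lemma 2.1(a) and (H) finish the proof. Otherwise $\mathbb B/2$ contains a fundamental domain, whose translates by the integer points of $\mathbb B$ cover $\mathbb B/2$. Hence
$$\operatorname{vol}\mathbb B\le2^rM. \tag{3}$$

Let $H_-\subset\mathbb R^{r+1}$ be the span of the eigenvectors of $\hat A$ with negative eigenvalues, and let $H_+=H_-^\perp$. Then
$$\hat A=U^TU-V^TV,\qquad f(x)=\|U\hat x\|^2-\|V\hat x\|^2,$$
where $U:\mathbb R^{r+1}\to\mathbb R^{r+1-k}$ vanishes on $H_-$, and $V:\mathbb R^{r+1}\to\mathbb R^k$ vanishes on $H_+$ and is bijective on $H_-$. Scale $f$ so that $V$ has operator norm one.

Let $\mathbb S$ be the unit sphere of $\mathbb R^k$, and let $D(v,\delta)=\{\xi\in\mathbb S\mid\|\xi-v\|\le\delta\}$. For each $\xi\in\mathbb S$, the second-order cone
$$C_\xi=\{x\mid\|U\hat x\|\le\xi^TV\hat x\}$$
lies in $F$.

**Layers.** For $y\in\mathbb R^r$ write $\bar y=(y,0)$, and define
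$$E_T=\{y\in\mathbb B\mid\|U\bar y\|\le T,\ \|V\bar y\|\le T\},\qquad T_j=2^{-j}(r+1).$$
Since $k\ge2$, the map $y\mapsto V\bar y$ is nonzero. Thus $\operatorname{vol}E_T\to0$ as $T\to0$, and there is a first $J\ge0$ for which $E_{T_J}$ is thin. The feasible points of $K$ with $\|V\hat x\|\le T_J$ lie in a translate of $2rE_{T_J}$. By Lemma 2.1(a) and (H), the integer ones form $O(M^\gamma)$ admissible sets.

Now fix $T=T_j$ with $j<J$, so that $E_T$ is thick. Let $S$ be the set of feasible integer points of $K$ with $T/2<\|V\hat x\|\le T$. We will show that
$$S\text{ can be split into }O\big((M\sqrt T)^\gamma\big)\text{ admissible sets.} \tag{4}$$
Since $\gamma\ge1/3$, summing (4) over $j$ proves the theorem.

**Cells.** For $x\in S$, define
$$u(x)=\frac{U\hat x}{\|V\hat x\|},\qquad v(x)=\frac{V\hat x}{\|V\hat x\|},\qquad s(x)=\sqrt{1-\|u(x)\|^2}.$$
We abbreviate these to $u,v,s$, and to $u',v',s'$ at a second point $x'$. Put $\operatorname{dist}(x,x')=\|(u,v)-(u',v')\|$. Expanding the squares gives
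$$\frac{2\,\hat x^T\hat A\hat x'}{\|V\hat x\|\,\|V\hat x'\|}=2(u^Tu'-v^Tv')=\|v-v'\|^2-\|u-u'\|^2-s^2-s'^2. \tag{5}$$
With $x$ we associate the linear maps on $\mathbb R^{r+1}$
$$\ell(Y)=v^TVY,\qquad\alpha(Y)=UY-\ell(Y)u,\qquad\beta(Y)=VY-\ell(Y)v.$$
Both $\alpha$ and $\beta$ vanish at $\hat x$. For $\delta>0$, let
$$E(x,\delta)=\{y\in E_T\mid\|\alpha(\bar y)\|\le\delta T,\ \|\beta(\bar y)\|\le\delta T,\ |u^T\alpha(\bar y)|\le\delta^2T\}.$$
These symmetric convex bodies increase with $\delta$, and
$$E(x,\lambda\delta)\subseteq\lambda^2E(x,\delta)\qquad(\lambda\ge1). \tag{6}$$
The body $E(x,2)=E_T$ is thick. The map $y\mapsto\beta(\bar y)$ is onto $v^\perp\ne\{0\}$, so $\operatorname{vol}E(x,\delta)\to0$ as $\delta\to0$. We can therefore choose $\delta_x\in(0,2]$ such that $E(x,\delta_x)$ is thick and $E(x,\delta_x/2)$ is thin.

**Lemma 2.2.** *If $x,x'\in S$ and $\operatorname{dist}(x,x')$, $s(x)$, and $s(x')$ are at most $\delta$, then $x'-x\in2rE(x,\delta)$.*

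*Proof.* The vector $y=x'-x$ lies in $2rE_T$. With $\eta=\|V\hat x'\|\le T$, we have
$$\alpha(\bar y)=\eta\big(u'-(v^Tv')u\big),\qquad\beta(\bar y)=\eta\big(v'-(v^Tv')v\big).$$
Hence $\|\beta(\bar y)\|\le\delta T$. Since $1-v^Tv'=\|v-v'\|^2/2\le\delta$, we also have $\|\alpha(\bar y)\|\le2\delta T$. Finally, (5) gives
$$|u^T\alpha(\bar y)|=\eta\,\big|u^Tu'-v^Tv'+(v^Tv')s^2\big|\le3\delta^2T.$$
The claim follows because $2r\ge3$. □

The next estimate is uniform in the eigenvalues of $\hat A$, which may differ greatly in size.

**Lemma 2.3.** *There is a measure $\mu$ on $\mathbb S$ of total mass $O(1)$ such that, for $x\in S$ and $\delta\in(0,2]$ with $\delta\ge s(x)$,*
$$\operatorname{vol}E(x,\delta)\lesssim M\sqrt T\,\delta^2\,\mu\big(D(v(x),\delta)\big).$$

*Proof.* Let $\theta$ be uniform on the unit sphere of $H_-$, and define
$$\mu(X)=\mathbb E\left[\mathbf 1_X\!\left(\frac{V\theta}{\|V\theta\|}\right)\|V\theta\|^{-1/2}\right].$$
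Since $V$ has norm one, $\|V\theta\|\ge|e^T\theta|$ for some unit vector $e\in H_-$. Thus $\mu(\mathbb S)\le\mathbb E|e^T\theta|^{-1/2}\lesssim1$.

Take $y\in E(x,\delta)/8$, and put $x'=x+y$ and $\eta=\|V\hat x\|+\ell(\bar y)\in[3T/8,9T/8]$. Writing $\alpha,\beta$ for their values at $\bar y$, we have $U\hat x'=\eta u+\alpha$ and $V\hat x'=\eta v+\beta$, with $\beta\perp v$. Therefore $3T/8\le\|V\hat x'\|\le2T$, the direction of $V\hat x'$ lies in $D(v,\delta)$, and
$$|f(x')|=\big|-\eta^2s^2+2\eta\,u^T\alpha+\|\alpha\|^2-\|\beta\|^2\big|\lesssim\delta^2T^2.$$
For a suitable constant $C$, all points $\lambda\hat x'$ with $1\le\lambda\le2$ consequently belong to
$$\Omega=\Big\{Y\ \Big|\ 0<\|VY\|\le4T,\ \ \tfrac{VY}{\|VY\|}\in D(v,\delta),\ \ \Big|\tfrac{\|UY\|^2}{\|VY\|^2}-1\Big|\le C\delta^2\Big\}.$$
These points have norm $O(1)$, and the Lebesgue measure of the set they form is at least a constant times that of $E(x,\delta)$. By (3),
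$$\operatorname{vol}E(x,\delta)\lesssim M\,\mathbb P(Y\in\Omega),$$
where $Y$ is a standard Gaussian vector in $\mathbb R^{r+1}$.

Write $Y=Y_++\omega\theta$, where $Y_+\in H_+$, $\omega>0$, and $\theta$ are independent, and condition on $Y_+$ and $\theta$. Then $UY$ and the direction of $VY$ are fixed. The first condition defining $\Omega$ reads $\omega\le a$, where $a=4T/\|V\theta\|$. The density of $\log\omega$ is proportional to $\omega^ke^{-\omega^2/2}\lesssim\sqrt\omega$.

If $C\delta^2\le1/2$, the third condition confines $\log\omega$ to an interval of length $O(\delta^2)$, so the conditional probability is $O(\delta^2\sqrt a)$. If $C\delta^2>1/2$, the same bound follows from $\mathbb P(\omega\le a)\lesssim\sqrt a$. Averaging over those $\theta$ that satisfy the second condition proves the lemma. □

We now choose a common supply of labels for all cells.

**Lemma 2.4.** *Fix a constant $C_1\geq1$ depending only on $r$. There is a list $\Xi$ of $O((M\sqrt T)^\gamma)$ points of $\mathbb S$, with repetitions allowed, that has the following property. If $x\in S$ and $\max\{s(x),\delta_x\}\le\delta\le2$, then $D(v(x),\delta)$ contains at least $C_1(\operatorname{vol}E(x,\delta))^\gamma$ entries of $\Xi$.*

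*Proof.* Let $\sigma$ be surface measure on $\mathbb S$, and let
$$\mu^*(\xi)=\sup_{t>0}t^{1-k}\mu(D(\xi,t)).$$
The Hardy–Littlewood inequality [Stein, 1993, Chapter I] gives $\sigma\{\mu^*>\lambda\}\lesssim1/\lambda$. Since $\gamma<1$, integration yields Kolmogorov's estimate $\int(\mu^*)^\gamma d\sigma\lesssim1$. For a constant $C_2$ to be chosen, define the measure
$$d\rho=C_2(M\sqrt T)^\gamma(\mu^*)^\gamma\,d\sigma.$$
On $D(v,\delta/2)$ we have $\mu^*\ge(2\delta)^{1-k}\mu(D(v,\delta))$. The identity $(k-1)(1-\gamma)=2\gamma$ and Lemma 2.3 now give
$$\rho(D(v,\delta/2))\gtrsim C_2\big(M\sqrt T\,\delta^2\mu(D(v,\delta))\big)^\gamma\gtrsim C_2(\operatorname{vol}E(x,\delta))^\gamma.$$
The body $E(x,\delta)$ is thick, so its volume is bounded below. We can thus choose $C_2=O(1)$ so that the left-hand side is at least $C_1(\operatorname{vol}E(x,\delta))^\gamma+1$.

It remains to round $\rho$. Each $D(v,\delta/2)$ meets at most $C_0=O(1)$ half-open dyadic cubes of $\mathbb R^k$ with diameter in $(\delta/4,\delta/2]$. Choose $\Xi$ so that every dyadic cube $\tau$ of side at most one contains exactly $\lfloor C_0\rho(\tau)\rfloor$ entries. This number is zero for all sufficiently small cubes, by absolute continuity. The floor function is superadditive, so we can add entries while passing from small cubes to large ones. The list has at most $C_0\rho(\mathbb S)$ entries.

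One of the cubes meeting $D(v,\delta/2)$ satisfies $C_0\rho(\tau)\ge\rho(D(v,\delta/2))$. All its entries lie in $D(v,\delta)$. □

*Proof of Theorem 2.1.* We must establish (4). Let $S'=\{x\in S\mid s(x)<\delta_x\}$.

*Step 1: Clusters.* For $x\in S'$, define
$$\Delta(x)=\max_{x'\in S'}\Big(\delta_{x'}-\tfrac1{20}\operatorname{dist}(x,x')\Big).$$
Then $s(x)<\delta_x\le\Delta(x)\le2$, and $\Delta$ is $\frac1{20}$-Lipschitz. Repeatedly choose a remaining point $p\in S'$ with largest $\Delta(p)$, and remove the cluster $S_p$ of all remaining points within distance $\Delta(p)$ of $p$. Every $x\in S_p$ has $s(x)\le\Delta(p)$, and distinct centers satisfy
$$\operatorname{dist}(p,p')>\max\{\Delta(p),\Delta(p')\}. \tag{7}$$

*Step 2: Splitting a cluster.* By Lemma 2.2, $S_p\subseteq p+2rE(p,\Delta(p))$. The body $E(p,\Delta(p))$ is thick, so this convex set contains $O(\operatorname{vol}E(p,\Delta(p)))$ integer points.

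Let $x'$ attain the maximum defining $\Delta(p)$. Then $\Delta(p)\le\delta_{x'}$ and $\operatorname{dist}(p,x')\le20\delta_{x'}$. Lemma 2.2 and (6) give
$$S_p\subseteq x'+2rE(x',21\delta_{x'})\subseteq x'+2r\cdot42^2\,E(x',\delta_{x'}/2).$$
Since $E(x',\delta_{x'}/2)$ is thin, $S_p$ lies in $O(1)$ hyperplanes. By (H), it splits into at most $C_1(\operatorname{vol}E(p,\Delta(p)))^\gamma$ admissible sets, where $C_1$ depends only on $r$.

Apply Lemma 2.4 with this $C_1$. Label the admissible sets of each cluster $S_p$ by distinct entries of $\Xi$ lying in $D(v(p),\Delta(p))$.

*Step 3: Merging.* Call two centers adjacent if $\operatorname{dist}(p,p')<5(\Delta(p)+\Delta(p'))$. For adjacent centers, the Lipschitz property shows that $\Delta(p)$ and $\Delta(p')$ differ by a factor less than two. The neighbors of $p$ therefore lie within distance $15\Delta(p)$ of $p$, and by (7) they are more than $\Delta(p)/2$ apart. These distances are measured in $\mathbb R^{r+1}$, so $p$ has $O(1)$ neighbors. We can thus color the clusters with $O(1)$ colors so that adjacent centers receive different colors.

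Merge all admissible sets that have the same color and the same label. This produces $O(|\Xi|)$ sets. To see that they are admissible, take $x\in S_p$ and $x'\in S_{p'}$ in one merged set, with $p\ne p'$, and put $t=\Delta(p)+\Delta(p')$. The common label gives $\|v-v'\|\le2t$. The centers are not adjacent, so $\operatorname{dist}(x,x')\ge4t$. Hence $\|u-u'\|\ge2t$, and (5) gives $\hat x^T\hat A\hat x'\le0$.

By bilinearity, this inequality extends to the convex hulls of the sets being merged. If $x_i$ belongs to the $i$th hull, then every convex combination satisfies
$$f\Big(\sum_i\lambda_ix_i\Big)=\sum_i\lambda_i^2f(x_i)+\sum_{i\ne j}\lambda_i\lambda_j\,\hat x_i^T\hat A\hat x_j\le0.$$

*Step 4: The remaining points.* If $x\in S\setminus S'$, then Lemma 2.4 with $\delta=s(x)$ provides $\xi\in\Xi$ with $\|\xi-v\|\le s$. Hence
$$\xi^Tv\ge1-s^2/2\ge\sqrt{1-s^2}=\|u\|,$$
that is, $x\in C_\xi$. These points are covered by $|\Xi|$ second-order cones contained in $F$. This proves (4). □

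### 2.2 Necessity of the Exponent

A *conflict set* is a set of feasible points whose pairwise midpoints violate (1). It is *strict* if $f<0$ at all its points. A convex subset of $F$ contains at most one point of a conflict set.

**Theorem 2.2.** *Suppose (1) is not redundant and $\hat A$ has exactly $k\ge1$ negative eigenvalues. Let $r,R\ge1$ be integers, $\kappa=\min\{k,r\}$, and $M=(2R+1)^r$. There is a grid with $K=[-R,R]^r$ that contains a strict conflict set of size $\gtrsim M^{\gamma(\kappa)}$, together with all its pairwise midpoints.*

*Proof.* If $\kappa=1$, one point with $f<0$ suffices. Assume $\kappa\ge2$.

*Step 1: A model constraint.* Since (1) is not redundant, $\hat A$ has a positive eigenvalue. Choose a subspace $W\subseteq\mathbb R^{n+1}$ of dimension $\kappa+1$ on which $\hat A$ has one positive and $\kappa$ negative squares. After a small perturbation, the last coordinate does not vanish identically on $W$. The null vectors of the form span $W$, so one of them is a vector $\hat x^*=(x^*,1)$.

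Let $W_0$ be the subspace of $W$ on which the last coordinate is zero. The linear form $Y\mapsto2\hat x^{*T}\hat AY$ is nonzero on $W_0$, and $\hat A$ is negative definite on its kernel in $W_0$. Thus an affine subspace through $x^*$ has coordinates $(t,w)\in\mathbb R^{\kappa-1}\times\mathbb R$ in which
$$f=w-\|t\|^2+w\,b^Tt+c'w^2$$
for some $b$ and $c'$.

Put $\delta=M^{-1/(\kappa+1)}$. Replace $(t,w)$ by $(\lambda t,\lambda^2w)$ and divide $f$ by $\lambda^2$. For sufficiently small $\lambda>0$, the resulting function $g$ differs from $g_0=w-\|t\|^2$ by at most $\delta^2$ on $\{\|t\|\le2,\ |w|\le8\}$.

For each $a\in10\delta\,\mathbb Z^{\kappa-1}$ with $\|a\|\le1$, this region contains the convex cell
$$P_a=\{(t,w)\mid\|t-a\|\le\delta,\ \ -3\delta^2\le w-2a^Tt+\|a\|^2\le-2\delta^2\}.$$
There are $\asymp\delta^{1-\kappa}=M^{\gamma(\kappa)}$ cells, each of volume $\asymp1/M$. On each cell, $-4\delta^2\le g_0\le-2\delta^2$. At the midpoint of points from two different cells,
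$$g_0\ge-4\delta^2+\tfrac14(8\delta)^2=12\delta^2.$$
Points chosen from distinct cells therefore form a strict conflict set for $g$.

*Step 2: Placing the grid.* Let $P=P_a\times[0,1]^{r-\kappa}$, which lies in the ball of radius $9r$ in $\mathbb R^r$. Put $\varepsilon=9r/R$. Choose independently a uniform orthogonal matrix $\Phi$ and a uniform $\zeta\in[0,1)^r$. Let $Z$ count the $z\in\mathbb Z^r$ with $\varepsilon\Phi(z+\zeta)\in P$. Every such $z$ lies in $[-R,R]^r$. Averaging first over $\zeta$ gives
$$\mathbb EZ=\varepsilon^{-r}\operatorname{vol}P\asymp1,\qquad\mathbb E[Z(Z-1)]\le\mathbb EZ\sum_{m\in\mathbb Z^r\setminus\{0\}}\psi(m),$$
where $\psi(y)=\mathbb P(\varepsilon\Phi y\in P-P)$.

The function $\psi$ is radial and nonincreasing in $\|y\|$. Hence $\psi(m)\le\psi(y/(1+r))$ for $m\neq0$ and $y\in m+[-\frac12,\frac12]^r$. Since $P$ is centrally symmetric,
$$\sum_{m\ne0}\psi(m)\le(1+r)^r\varepsilon^{-r}\operatorname{vol}(P-P)\lesssim1.$$
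The Cauchy–Schwarz inequality now gives $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\gtrsim1$.

Some choice of $\Phi$ and $\zeta$ therefore meets a constant fraction of the cells. The first $\kappa$ coordinates of $\varepsilon\Phi(z+\zeta)$, followed by the parametrization of Step 1, define the grid. Choose one $z$ for each cell that is met, and keep a largest class modulo two. The midpoints then belong to the grid. □

**Corollary 2.1.** *Under the assumptions of Theorem 2.2, the maximum of $N(f,G)$ over grids of rank $r$ and size at most $M$ is $\Theta(M^{\gamma(\kappa)})$.*

*Proof.* Combine Theorems 2.1 and 2.2. For $M<3^r$, use a single feasible point. □

A *mixed-integer convex formulation* of a set represents it as the projection of those points of a closed convex set that have specified coordinates integer. The midpoint lemma [Lubin et al., 2017, Lemma 2] states that, if a set contains $w$ points whose pairwise midpoints lie outside it, then every such formulation has at least $\log_2w$ integer variables.

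**Corollary 2.2.** *Under the assumptions of Theorem 2.1, $F\cap G$ has a mixed-integer linear formulation with at most $\gamma(\kappa)\log_2M+O(1)$ integer variables. For the grids of Theorem 2.2, every mixed-integer convex formulation needs at least $\gamma(\kappa)\log_2M-O(1)$.*

*Proof.* Let $P_1,\dots,P_N\subseteq K$ be the convex hulls of the admissible sets in $z$-space. Assign them distinct codes $e_i\in\{0,1\}^{\lceil\log_2N\rceil}$. Use the disjunctive formulation of Balas [1998],
$$z=\sum_iz^i\in\mathbb Z^r,\qquad z^i\in\lambda_iP_i,\qquad\lambda\ge0,\qquad\sum_i\lambda_i=1,$$
and require $\sum_i\lambda_ie_i$ to be integer. This forces $\lambda$ to be a unit vector. The lower bound follows from the midpoint lemma. □

### 2.3 Comments

**Example 1:** Take $f(x)=1-\|x\|^2$ on $\mathbb R^k$. Any points of the unit sphere form a conflict set. By Theorem 2.1, a grid of fixed rank and size $M$ has $O(M^{(k-1)/(k+1)})$ distinct points on the sphere. For rank $k$ this is the bound of Andrews. It remains true for any larger fixed rank, where the group generated by the columns of $B$ can be dense. ■

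The merged pieces in Theorem 2.1 are polytopes that may have many facets. We do not claim an efficient algorithm for finding them, and we have not optimized the dependence on $r$.

The lower bound concerns the worst grid, and particular grids can need fewer pieces. Suppose, for example, that $f$ has integer coefficients and that $\|V\hat x\|\le L$ on $K\cap\mathbb Z^r$, with $L\ge1$ and without the normalization of Section 2.1. The usual mesh argument then applies. Let $\xi$ range over a $\delta$-net of $\mathbb S$, where $\delta=1/(2L)$. The $O(L^{k-1})$ cones
$$(1-\delta^2/2)\|U\hat x\|\le\xi^TV\hat x$$
cover $F$. Each integer point of $K$ in one of them has $f\le3\delta^2L^2<1$ and is therefore feasible. Unlike Theorem 2.1, this argument needs integer data, and its bound depends on their size.

## 3 Unbounded Mixed-Integer Variables

We now let $x$ range over $\Lambda=\mathbb Z^{n_1}\times\mathbb R^{n_2}$, where $n_1+n_2=n$. Convex pieces may contain infeasible points, provided that those points are not in $\Lambda$.

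When $I_0=\emptyset$, equation (2) reads
$$f(x)=Q(\varphi(x))+h.$$
Here $\varphi:\mathbb R^n\to\mathbb R^m$ is an affine surjection, $m=|I_+|+|I_-|$, and $Q$ is a nondegenerate quadratic form. Let $\Gamma$ be the closure of $\varphi(\Lambda)$. It is a coset of a closed subgroup that spans $\mathbb R^m$, so in suitable affine coordinates it equals $\mathbb Z^{m-e}\times\mathbb R^e$ for some $e$. Put
$$\Sigma=\{y\in\Gamma\mid0<Q(y)\le-h\}.$$
We distinguish three cases:

(D1) $|I_-|=1$ and $h\ge0$;

(D2) $I_+=\emptyset$ and $e\le1$;

(D3) $|I_-|=1$, $I_+\ne\emptyset$, $h<0$, $e=0$, and $\Sigma$ is finite.

**Theorem 3.1.** *Suppose $I_-\ne\emptyset$ and some point of $\Lambda$ violates (1). The following are equivalent.*

*(i) $F\cap\Lambda$ is the set of points of $\Lambda$ in a finite union of convex sets.*

*(ii) $F\cap\Lambda$ has a mixed-integer convex formulation.*

*(iii) The conflict sets contained in $\Lambda$ have bounded size.*

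*(iv) $I_0=\emptyset$ and one of (D1)–(D3) holds.*

*In that case, at most two second-order cones and finitely many polyhedra suffice in (i).*

If $n_1=0$, then $e=m$, and (iv) reduces to (C1)–(C3).

### 3.1 Construction

Assume (iv). Case (D1) is the construction of Mahajan and Munson.

In case (D2), the set where $Q+h>0$ is an open ellipsoid. Enclose it in a box. The complement of the interior of the box is a union of $2m$ halfspaces. Inside the box, the feasible part of $\Gamma$ consists of finitely many points and segments. Take the preimages of all these sets under $\varphi$.

In case (D3), take the two cones whose union is $\{x\mid Q(\varphi(x))\le0\}$ and the affine subspaces $\varphi^{-1}(y)$ for $y\in\Sigma$.

This proves (i) and the last assertion. It also proves (ii), because every finite union of closed convex sets has a mixed-integer convex formulation [Lubin et al., 2017, Corollary 1].

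### 3.2 Necessary Conditions

Statement (ii) implies (iii) by the midpoint lemma. Statement (i) implies (iii) because two points in the same convex piece, with integer coordinates congruent modulo two, have a feasible midpoint. It remains to find arbitrarily large conflict sets in $\Lambda$ when (iv) fails.

We use two results, both for a nondegenerate indefinite form $Q$ in $m\ge3$ variables.

1. The values of $Q$ on a coset of a full-rank lattice are dense in $\mathbb R$, unless $Q$ is a multiple of a rational polynomial in the lattice coordinates, in which case they form a closed discrete set [Margulis and Mohammadi, 2011, Theorem 1.4].

2. Let $H$ be the identity component of $\mathrm{SO}(Q)$. In the space $(\mathrm{SL}_m(\mathbb R)\ltimes\mathbb R^m)/(\mathrm{SL}_m(\mathbb Z)\ltimes\mathbb Z^m)$ of lattice cosets of a fixed covolume, the closure of every $H$-orbit is the support of an $H$-invariant probability measure. This is a case of the orbit closure theorem of Ratner [1991], which applies because $H$ is generated by unipotent one-parameter subgroups.

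By Theorem 2.2, every nonredundant constraint with $k\ge2$ has arbitrarily large finite strict conflict sets in real space. Such a set remains a strict conflict set under small changes of its points or of the coefficients. In particular, when $I_0=\emptyset$, it suffices to find strict conflict sets for $Q+h$ in $\Gamma$.

*Case 1: $I_0\ne\emptyset$.* In suitable affine coordinates, $f=\sum_{I_+}y_i^2-\sum_{I_-}y_i^2+y_0$, and $k\ge2$. Let $a_\lambda$ multiply $y_0$ by $\lambda^2$ and all other coordinates by $\lambda$. Then $f\circ a_\lambda=\lambda^2f$, and every point is within $O(1/\lambda)$ of $a_\lambda^{-1}\Lambda$ as $\lambda\to\infty$. Approximate a strict conflict set by points of $a_\lambda^{-1}\Lambda$ and apply $a_\lambda$.

*Case 2: $I_0=\emptyset$, $I_+\ne\emptyset$, and $|I_-|\ge2$.* Let $a_\lambda$ be dilation by $\lambda$ about a zero of $\varphi$. Then $\lambda^{-2}f\circ a_\lambda$ converges to $Q\circ\varphi$, which is nonredundant and has $k\ge2$. Argue as in Case 1.

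*Case 3: $I_0=I_+=\emptyset$ and $e\ge2$.* Some point of $\Gamma$ is infeasible. On the $e$-dimensional affine subspace of $\Gamma$ through that point, the constraint has the form $h'-\|t\|^2\le0$ with $h'>0$. It is nonredundant and has $k=e\ge2$, so Theorem 2.2 applies.

In the remaining cases, $I_0=\emptyset$, $|I_-|=1$, $I_+\ne\emptyset$, and $h<0$. Moreover, either $e\ge1$ or $\Sigma$ is infinite. Scale so that the constraint reads $Q\le1$.

*Case 4: $m=2$.* Choose linear coordinates with $Q=y_1y_2$. We claim that $\Sigma\cap\varphi(\Lambda)$ is unbounded. If $e=0$, it is an infinite subset of a lattice coset. If $e\ge1$, then $\Gamma$ contains an infinite family of equally spaced parallel lines. One coordinate axis crosses these lines in an unbounded set. Near each nonzero crossing there are points of $\Gamma$, and hence of $\varphi(\Lambda)$, with $0<Q<1$.

By symmetry, we may assume that $\Sigma\cap\varphi(\Lambda)$ contains points with $y_2>0$ and $y_1\to+\infty$. For two such points,
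$$Q\Big(\frac{y+y'}2\Big)\ge\frac{y_1'y_2}4,$$
which exceeds one when $y'$ is far enough along the sequence. A subsequence is an infinite conflict set.

*Case 5: $m\ge3$.* We first find $y\in\Gamma$ with $0<Q(y)<1$.

Suppose $e\ge1$, and let $w$ be the direction of a line in $\Gamma$. The set $\Gamma$ meets every nonempty open cone. If $Q(w)\ne0$, choose a point of $\Gamma$ where $Q$ has the opposite sign. If $Q(w)=0$, choose one that is not $Q$-orthogonal to $w$. In both situations, $Q$ changes sign on the line through that point in direction $w$, and $y$ exists.

Suppose $e=0$. If the values of $Q$ on $\Gamma$ are dense, then $y$ exists. If they are discrete, we increase the right-hand side slightly without making any new point of $\Gamma$ feasible, and rescale. Every point of the nonempty set $\Sigma$ then has $0<Q<1$, and conflict sets in $\Gamma$ for the relaxed constraint are conflict sets for the original one.

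Let $\Gamma_0\subseteq\Gamma$ be a coset of a full-rank lattice containing $y$. Choose linear coordinates in which
$$Q=y_1y_2+y_3^2+\dots+y_m^2,\qquad y=(\eta,\eta,0,\dots,0),\quad\eta>0.$$
Let $W$ be the open neighborhood of $y$ defined by $y_1>\eta/2$, $y_2>\eta/2$, and $Q<1$. Let $a=\operatorname{diag}(\lambda,\lambda^{-1},1,\dots,1)\in H$, where $\lambda>16/\eta^2$. For $w,w'\in W$ and $i>j$,
$$Q\Big(\frac{a^iw+a^jw'}2\Big)\ge\frac{\lambda^{i-j}w_1w_2'}4>1. \tag{8}$$

The lattice cosets that meet $W$ form an open set $\mathcal U$ containing $\Gamma_0$. It has some measure $\varepsilon>0$ for the invariant measure on $\overline{H\Gamma_0}$. For any $J$, some point of this orbit closure therefore lies in at least $\varepsilon J$ of the sets $a\mathcal U,\dots,a^J\mathcal U$. These sets are open, so the same holds for $g\Gamma_0$ with some $g\in H$. By (8), $g\Gamma_0$ contains a strict conflict set of size at least $\varepsilon J$. Applying $g^{-1}$, which preserves $Q$, gives one in $\Gamma_0$. This completes the proof of Theorem 3.1. □

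When $e=0$, Case 5 uses only that $\Sigma$ is nonempty. Thus, for $m\ge3$, condition (D3) forces $\Sigma=\emptyset$, and $h$ can be raised to zero without changing $F\cap\Lambda$.

**Example 2:** On $\mathbb Z^3$, the constraint $x_1^2+x_2^2-x_3^2\le\frac12$ violates (C3), yet it is described by two second-order cones. With right-hand side $1$, it has no mixed-integer convex formulation. On $\mathbb Z^2$, the constraint $x_1x_2\le10$ satisfies (D3). The constraint $x_1^2-2x_2^2\le1$ does not, because Pell's equation has infinitely many solutions. ■

## 4 Conclusions

The number $k$ of negative eigenvalues of the bordered matrix determines the worst-case size of a convex decomposition of a nonredundant quadratic constraint. On grids of fixed rank $r\ge k\geq1$ and size $M$, that size has order $M^{(k-1)/(k+1)}$, and the two-cone theorem is the case $k=1$. For unbounded variables, integrality adds exactly the cases (D2) and (D3) to the conditions of Mahajan and Munson.

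Two questions remain open here. The first is whether the order in Theorem 2.1 can be achieved with pieces that each have a second-order cone description of bounded size. The second is the correct exponent for several nonconvex quadratic constraints imposed together.
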